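\documentclass[onecolumn,10pt]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{thrm}{\textbf{Theorem}}
\newtheorem{lemma}{\textbf{Lemma}}
\newtheorem{corol}{\textbf{Corollary}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\norm}[1]{\Vert#1\Vert}
\newcommand{\ip}[2]{\langle#1,#2\rangle}
\newcommand{\popt}{p^{(\mathrm{opt})}}

\begin{document}
\title{Optimal Convergence Time of Distributed Stochastic Optimization with Asymptotically Independent Users}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study $N$ users who minimize a time average cost under $K$ time average constraints. Each user sees one of $S$ local states, takes one of $2^b$ actions, and learns the other users' states after $D$ slots. The guarantee of Bharath and Vaishali for this problem depends on the metric entropy of the class of state distributions. We determine how far this dependence can be reduced when the states are independent across slots and their unknown law tends to a product measure across users. The cost and penalties are known and bounded, and the associated linear program satisfies a Lipschitz condition with a known, fixed constant. Under these assumptions, the best worst-case error after $t$ slots is, up to logarithmic factors,
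\[
\min\Big\{1,\ \sqrt{\Lambda/t}+D/t+J_t\Big\},\qquad \Lambda=N\min\{S,\sqrt N\,b^2\},
\]
where $J_t$ is the time average distance from the limit, summed over users. Thus the convergence time grows with the state space only until $S$ reaches $\sqrt N b^2$. Beyond that point, $N^{3/2}b^2$ takes the place of the metric entropy. The lower bound holds for every distributed algorithm. The matching algorithm allows dependence between users during the transient, needs no mixing condition, and pays only logarithmically for the number of constraints. It is not computationally efficient.
\end{abstract}

\section{Introduction}\label{sec:intro}
Many scheduling and sensing problems ask for a small time average cost under time average constraints. A controller that sees the whole state can use the Drift-Plus-Penalty (DPP) algorithm \cite{neelybook}. With i.i.d.\ states and a slackness condition, DPP is within $\epsilon$ of optimal after about $1/\epsilon^2$ slots, however large the state space is \cite{wei}. In the distributed problem of Neely \cite{neely}, each user acts without seeing the current states of the others, so something about their distribution must be learned. Bharath and Vaishali \cite{bv} let this distribution vary with time and converge to a limit. Their algorithm selects a model by maximum likelihood from a $\delta$-covering of a class $\mathcal P$. Their bound on the selection error is informative only when the number of samples exceeds a multiple of the metric entropy $\mathcal H(\mathcal P,\delta)$. Their final guarantee also involves the non-stationarity and the delay. No lower bound is given there.

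For arbitrarily dependent users, a convergence time linear in the number $S$ of local states cannot be avoided. Indeed, if one user must guess a bit seen by another, the problem is binary classification on $S$ points \cite[Ch.~14]{dgl}. The situation is less clear for users with independent states, a case singled out in \cite[Sec.~IV-B]{neely}. The metric entropy of the product measures still grows linearly in $S$. Guo et al.\ \cite{guo} show that $O(NS/\epsilon^2)$ samples suffice for every bounded optimization problem over such a measure, and that some problems need this many. On the other hand, an unconstrained problem with independent users is a \emph{free game}, and its value can be estimated from a sample whose size does not depend on $S$ \cite{alon,barak,aim}. Bernasconi et al.\ \cite{bern} recently obtained such a subsampling theorem with polynomial dependence on the arity, which corresponds to our $N$. These results do not determine how long the users need to learn strategies that work on unseen states and meet the constraints. We answer that question.

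\subsection{Main Contribution of the Paper}
The following statements are for the model of Sec.~\ref{sec:model}, in which the limiting law is a product measure and the Lipschitz constant of the linear program is known. Let $\Lambda=N\min\{S,\sqrt N b^2\}$.
\begin{enumerate}
\item We construct a cost function on which every distributed algorithm has worst-case error of order at least $\min\{1,\sqrt{\Lambda/t}+D/t\}$, even with i.i.d.\ states. The non-stationarity term $J_t$ is also necessary (Theorem~\ref{thm:lower}).
\item We give an algorithm that attains these bounds up to logarithmic factors, with high probability (Theorems~\ref{thm:learn} and~\ref{thm:online}). It also converges almost surely to the exact optimum. It uses no covering, and it needs neither the lower bound on the state probabilities nor the likelihood ratio condition in Assumptions 3 and 4 of \cite{bv}.
\item For i.i.d.\ states and a fixed Lipschitz constant, the optimal convergence time is therefore $\tilde\Theta(\Lambda/\epsilon^2+D/\epsilon)$ (Corollary~\ref{cor}). With binary actions and large state spaces, the first term is $N^{3/2}/\epsilon^2$.
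\end{enumerate}
Several ingredients are borrowed. Responding to a small labelled sample goes back to \cite{ggr} and is used for free games in \cite{aim}. Greedy assignment in random order appears in \cite{ms}, and empirical Bernstein bounds in \cite{mp}. The hard example combines consistency checks on colliding questions \cite{aim}, the row fingerprints of \cite{ccm}, and Assouad's method \cite{tsy}. The main new step is Lemma~\ref{lem:gap}, which bounds the overfitting of all the users together by using only the variances of the actions that they actually play.

The problem is stated in Sec.~\ref{sec:model}. The example, the algorithms and the main results are in Sec.~\ref{sec:main}. The bounds on overfitting are in Sec.~\ref{sec:gap}, and Sec.~\ref{sec:concl} concludes.

\textbf{Notation:} $[m]=\{1,\dots,m\}$, $x_+=\max\{x,0\}$, and $\ip{\phi}{\nu}=\int\phi\,d\nu$. The point mass at $z$ is $\mathbf 1_z$. A subscript $-i$ refers to all users other than $i$. The letter $C$ denotes an absolute constant that may change from line to line. Standard concentration inequalities are taken from \cite{blm}.

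\section{Motivation and Problem Statement}\label{sec:model}
Consider the sensor network of \cite{neely,bv}, in which each sensor decides whether to report under a power budget. Suppose that a sensor observes an image or a vector of channel gains. Its state space is then enormous, although its decision is a single bit. Estimating the state distribution in $\mathcal L_1$ is out of reach. We ask whether independent sensors can nevertheless learn to coordinate.

There are $N\ge2$ users. In slot $\tau=0,1,\dots$, user $i$ observes $\omega_i(\tau)\in\Omega_i$ and chooses $\alpha_i(\tau)\in\mathcal A_i$. We have $|\Omega_i|\le S$ and $|\mathcal A_i|\le2^b$ for integers $S\ge2$ and $b\ge1$. The vectors $\omega(\tau)$ are independent across slots, with unknown laws $\pi_\tau$. The cost and the penalties are $p_k(\tau)=p_k(\alpha(\tau),\omega(\tau))\in[0,1]$, $k=0,\dots,K$. The functions $p_k$ and the constraint levels $c_1,\dots,c_K\in[0,1]$ are known.

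An algorithm is \emph{distributed} with delay $D\ge1$ if $\alpha_i(\tau)$ depends only on the states of user $i$ up to slot $\tau$, the vectors $\omega(0),\dots,\omega(\tau-D)$, and a shared random seed.

\textbf{Assumption 1:} There is a product measure $\pi=\pi^1\otimes\dots\otimes\pi^N$ such that $\norm{\pi_\tau-\pi}_1\to0$.

The laws $\pi_\tau$ need not be products. Let $\pi_\tau^{-i}$ be the law of $\omega_{-i}(\tau)$. We measure non-stationarity by
\[
\delta_{\tau,i}\triangleq\norm{\pi_\tau-\pi^i\otimes\pi_\tau^{-i}}_1,\qquad
J_t\triangleq\frac1t\sum_{\tau<t}\sum_{i=1}^N\delta_{\tau,i}.
\]
Thus $\delta_{\tau,i}$ is the expected distance from $\pi^i$ to the conditional law of $\omega_i(\tau)$ given $\omega_{-i}(\tau)$. By convexity, the same bound holds when we condition on fewer coordinates. If $\pi_\tau$ is a product, then $\delta_{\tau,i}$ is the distance between the $i$th marginals. Replacing one coordinate at a time, and using the triangle inequality, gives
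\begin{equation}\label{eq:drift}
\norm{\pi_\tau-\pi}_1\le\sum_i\delta_{\tau,i}\le2N\norm{\pi_\tau-\pi}_1 .
\end{equation}

A \emph{pure strategy} $s$ consists of maps $s_i:\Omega_i\to\mathcal A_i$. For a distribution $\theta$ on pure strategies and a state law $\pi'$, let $r_{\pi'}(\theta)$ be the vector with entries $r_{k,\pi'}(\theta)=\sum_s\theta(s)\,\E_{\pi'}p_k(s(\omega),\omega)$. Define
\[
G(x)\triangleq\min\{r_{0,\pi}(\theta):\ r_{k,\pi}(\theta)\le c_k+x,\ k\in[K]\}.
\]

\textbf{Assumption 2:} The program defining $G(0)$ is feasible, and $G(x)\ge G(0)-cx$ for all $x\ge0$, where $c\ge0$ is known.

This is the Lipschitz assumption of \cite{bv}, imposed at $\pi$ rather than at an element of a covering. Put $c_0=\popt\triangleq G(0)$. This is the optimal limiting average cost, as in \cite[Theorem~1]{neely}: given the past and the seed, a distributed algorithm plays a pure strategy, and $r_{\pi_\tau}\to r_\pi$ uniformly. The error after $t$ slots is
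\[
e(t)\triangleq\max_{0\le k\le K}\Big(\frac1t\sum_{\tau<t}p_k(\tau)-c_k\Big)_+ .
\]

\section{Algorithm and Main Results}\label{sec:main}
\subsection{A Lower Bound for Every Algorithm}\label{sec:example}
We begin with the example. Let
\[
M=\lfloor N/2\rfloor,\quad h=\min\{b,\lfloor\sqrt{S/2}\rfloor\},\quad
m=\min\{\lceil\sqrt M\rceil,\lfloor S/(2h^2)\rfloor\},\quad q=mh^2 .
\]
Fix a code $\mathsf E:\{\pm1\}^h\to\{\pm1\}^\ell$ with $\ell\le2h^2$ and minimum distance at least $\ell/4$. For $h\le4$, the identity map works. For $h>4$, take $\ell=8h$ and choose the codewords greedily. This is possible because a ball of radius $2h$ contains at most a fraction $e^{-h}$ of all words.

The users form $M$ pairs, each with a \emph{reporter} and an \emph{auditor}. A leftover user is idle. Pair $i$ has an unknown table $\sigma_i\in\{\pm1\}^{[m]\times[h]\times[h]}$, viewed as $m$ pages of $h$ rows of $h$ signs. Fix $0<\eta\le1/(2\sqrt M)$. All states are independent across users and slots.
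\begin{itemize}
\item The reporter sees a uniform position $(y,j,l)$ and a sign $\xi$ with conditional mean $\eta\,\sigma_i(y,j,l)$. Its action is a row $u\in\{\pm1\}^h$.
\item The auditor sees a uniform pair $(y',l')\in[m]\times[\ell]$. Its action is $u'\in\{\pm1\}^h$, one check symbol for each row of page $y'$.
\item The pair \emph{fails} if $y'=y$ and $u'(j)\ne\mathsf E(u)(l')$.
\end{itemize}
Each user has at most $2q\le S$ states and at most $2^b$ actions. All penalties are zero, and the cost is
\begin{equation}\label{eq:cost}
p_0=1-\varphi\Big(\sum_{i=1}^Mu_i(l_i)\xi_i\Big)\mathbb I\{\text{no pair fails}\},\qquad
\varphi(x)=\frac12+\frac{\operatorname{clip}(x)}{128\sqrt M},
\end{equation}
where $\operatorname{clip}$ is the projection onto $[-4\sqrt M,4\sqrt M]$.

A reporter who simply copies $\xi$ gains about $1/\sqrt N$. It is enough to catch this behavior with probability about $1/\sqrt N$, so one auditor can watch $\sqrt N$ pages. The users must then commit to tables in advance, and these tables have about $\Lambda$ entries in total.

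\begin{thrm}\label{thm:lower}
There are absolute constants $a_0,C_0>0$ such that the following holds for all $N,S,b,K,D$, all $t\ge1$ and all $J\in[0,1]$. There is a cost function, with zero penalties, such that every distributed algorithm has
\[
\E e(t)\ge a_0\min\big\{1,\ \sqrt{\Lambda/t}+D/t+J\big\}
\]
for some sequence of product laws that satisfies \textbf{Assumptions 1--2} with $c=0$ and $J_t\le J$. Moreover, if $\min\{t,\Lambda\}\ge C_0$, then with the cost \eqref{eq:cost} every distributed algorithm has $e(t)\ge a_0\min\{1,\sqrt{\Lambda/t}\}$ with probability at least $1/8$ for some i.i.d.\ product law.
\end{thrm}
\emph{Proof:} See Appendix~\ref{app:lower}. $\blacksquare$

\subsection{Learning a Strategy from a Sample}
Define the penalized cost
\[
\Psi(r)\triangleq r_0+(c+1)\max\{0,r_1-c_1,\dots,r_K-c_K\}.
\]
It is nondecreasing in each coordinate and $(c+2)$-Lipschitz in the maximum norm. If $\theta$ has maximal constraint violation $x\ge0$, then \textbf{Assumption 2} gives $\Psi(r_\pi(\theta))\ge\popt+x$. Hence $\min_\theta\Psi(r_\pi(\theta))=\popt$, and
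\begin{equation}\label{eq:penalty}
\max_{0\le k\le K}\big(r_{k,\pi}(\theta)-c_k\big)_+\le\Psi(r_\pi(\theta))-\popt .
\end{equation}

Fix distinct slots $\tau_1,\dots,\tau_{2n}$, where $n\ge2$, and call $x_{il}=\omega_i(\tau_l)$ the \emph{sample points}. The points with $l\le n$ form the \emph{pool}, and the others are \emph{fresh}. Put $\Delta_i=\frac1n\sum_{l\le2n}\delta_{\tau_l,i}$ and $\Delta=\sum_i\Delta_i$.

It is convenient to use the rewards $f_k=1-p_k$, $0\le k\le K$, together with $f_{K+1}\equiv0$. We regard them as functions of the pairs $z_i=(a_i,x_i)\in\mathcal A_i\times\Omega_i$. For probability measures $\nu_i$ on these pairs, $f_k(\nu)$ is the mean of $f_k$ under $\bigotimes_i\nu_i$. Similarly, $f_k(z,\nu_{-i})$ is the mean when the $i$th pair is fixed at $z$.

An optimal strategy for the pool says nothing about unseen states. The following algorithm therefore replaces the pool by fresh points, one at a time, and re-optimizes after each replacement. Each replacement produces a rule defined on all states. Ties are broken by a fixed rule that depends only on the function being optimized.

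\begin{itemize}
\item \textbf{Algorithm 1:}
\begin{itemize}
\item \textbf{Step 1:} Let $\hat\pi$ be the product of the users' empirical distributions on the pool. Find $\theta$ that minimizes $\Psi(r_{\hat\pi}(\theta))$. If $S\le\sqrt N b^2$, return $\hat\theta=\theta$.
\item \textbf{Step 2:} Draw a uniformly random list $i_1,\dots,i_{nN}$ in which each user appears $n$ times. For each $s$ in the support of $\theta$, run \textbf{Step 3} with the Lyapunov function
\[
\mathcal L(\nu)=\frac1\zeta\log\sum_{k=0}^{K+1}e^{\zeta(\bar f_k-f_k(\nu))},\qquad
\bar f_k=\E_{\hat\pi}f_k(s(\omega),\omega),\quad \zeta=\sqrt{\frac{n\log(K+2)}N}.
\]
\item \textbf{Step 3:} Perform rounds $j=1,\dots,nN$. At the start of a round, let $z_{i1},\dots,z_{in_i}$ be the pairs already fixed for user $i$, and let $\lambda_i=1-n_i/n$. Choose distributions $q_{il}$ on $\mathcal A_i$ that jointly minimize $\mathcal L(\nu)$, where
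\begin{equation}\label{eq:nu}
\nu_i=\frac1n\sum_{u\le n_i}\mathbf 1_{z_{iu}}+\frac{\lambda_i}n\sum_{l\le n}q_{il}\otimes\mathbf 1_{x_{il}} .
\end{equation}
Let $w$ be the probability vector with $w_k\propto e^{\zeta(\bar f_k-f_k(\nu))}$, and set
\begin{equation}\label{eq:g}
g_i(z)=\sum_kw_k\big[f_k(z,\nu_{-i})-f_k(\nu)\big],\qquad g_i^*(x)=\max_ag_i(a,x).
\end{equation}
For $i=i_j$ and $u=n_i+1$, define the rule $s_{iu}(x)\in\arg\max_ag_i(a,x)$ on all of $\Omega_i$. Fix $z_{iu}=(s_{iu}(x_{i,n+u}),x_{i,n+u})$.
\item \textbf{Step 4:} Return the following distribution $\hat\theta$. Draw $s$ from $\theta$, and let each user $i$ independently choose a uniform rule among the rules $s_{i1},\dots,s_{in}$ produced for $s$.
\end{itemize}
\end{itemize}

\begin{thrm}\label{thm:learn}
Under \textbf{Assumptions 1--2}, the output of \textbf{Algorithm 1} satisfies
\[
\E\,\Psi(r_\pi(\hat\theta))-\popt\le C(c+1)\Big[\sqrt{\Lambda/n}\,\log^3\big((K+2)n\big)+\Delta\Big].
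\]
\end{thrm}
\emph{Proof:} See Appendix~\ref{app:learn}. $\blacksquare$

\subsection{The Online Algorithm}
Fix a confidence parameter $\gamma\in(0,1)$. All random choices below are made with the shared seed.
\begin{itemize}
\item \textbf{Algorithm 2:} For $T=1,2,4,\dots$, let $\mathcal B_T=\{T,\dots,2T-1\}$ and $R=2\lceil\log_2((K+2)T/\gamma)\rceil$. If $T<8R$, let $\theta_T$ be arbitrary and go to \textbf{Step 3}.
\begin{itemize}
\item \textbf{Step 1:} Run \textbf{Algorithm 1} independently on $R$ disjoint groups of $2n$ slots in the first half of $\mathcal B_T$, where $n=\lfloor T/(4R)\rfloor$.
\item \textbf{Step 2:} Let $\tilde\pi$ be the empirical joint law of the states in the second half of $\mathcal B_T$. Let $\theta_T$ be the output with the smallest value of $\Psi(r_{\tilde\pi}(\cdot))$.
\item \textbf{Step 3:} In each slot $\tau$ with $\tau-D\in\mathcal B_{2T}$, play a new draw from $\theta_T$. In the first $D+2$ slots, play any pure strategy.
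\end{itemize}
\end{itemize}

\begin{thrm}\label{thm:online}
Under \textbf{Assumptions 1--2}, for every $t\ge2$, \textbf{Algorithm 2} satisfies, with probability at least $1-\gamma$,
\[
e(t)\le C(c+1)\Big[\sqrt{\frac\Lambda t}\,\log^4\frac{(K+2)t}\gamma+J_t\Big]+\frac{3D}t .
\]
Further, $e(t)\to0$ almost surely.
\end{thrm}
\emph{Proof:} See Appendix~\ref{app:online}. $\blacksquare$

Let $t^*(\epsilon)$ be the least $t_0$ such that some algorithm has $\E e(t)\le\epsilon$ for all $t\ge t_0$, on every i.i.d.\ instance with the given parameters that satisfies \textbf{Assumptions 1--2}. Theorem~\ref{thm:lower}, and Theorem~\ref{thm:online} with $\gamma=\epsilon/2$, give the following.

\begin{corol}\label{cor}
For fixed $c$ and all $\epsilon$ below an absolute constant,
\[
t^*(\epsilon)=\tilde\Theta\Big(\frac{N\min\{S,\sqrt N\,b^2\}}{\epsilon^2}+\frac D\epsilon\Big).
\]
The hidden factors are polylogarithmic in $N,b,K,D$ and $1/\epsilon$, and they do not depend on $S$.
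\end{corol}
In particular, giving every sensor its own power constraint, so that $K=N$, changes the optimal time only by logarithmic factors when $c$ is fixed.

\section{Bounds on the Overfitting}\label{sec:gap}
\textbf{Algorithm 1} can overfit both the pool and the fresh points. This section bounds the two effects. Put
\[
\beta=b+\log(K+2)+4\log n,\qquad \varepsilon_n=\beta N^{3/4}/\sqrt n .
\]
We assume $\varepsilon_n\le1$ throughout the section, so that $n\ge\beta^2N^{3/2}$.

We first construct a low-variance estimator of $g_i$. Given $\nu$ and $w$, a \emph{probe} $Y$ consists of an index $k\sim w$ and two pairs $Y_j^0,Y_j^1\sim\nu_j$ for each user $j$, all independent. Define
\[
d_i(z,Y)=2^{1-N}\sum_{e\in\{0,1\}^{[N]\setminus\{i\}}}\Big[f_k\big(z,(Y_j^{e_j})_{j\ne i}\big)-f_k\big(Y_i^0,(Y_j^{e_j})_{j\ne i}\big)\Big].
\]
Then $|d_i|\le1$ and $\E_Yd_i(z,Y)=g_i(z)$. Let $v_i(z)=\E_Yd_i(z,Y)^2$. Once the $2N$ states in a probe are given, there are at most $(K+2)2^{2Nb}\le e^{2N\beta}$ choices for its index and its actions.

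\begin{lemma}\label{lem:var}
For all $\nu$ and $w$, we have $\sum_i\ip{v_i}{\nu_i}\le1/2$.
\end{lemma}
\emph{Proof:} It suffices to fix $k$. Let $f_k=\sum_{U\subseteq[N]}f_U$ be the Hoeffding decomposition under $\bigotimes_i\nu_i$. Thus $f_U$ depends only on the coordinates in $U$ and has mean zero in each of them. Let $z\sim\nu_i$ be independent of $Y$. The sets $U\not\ni i$ cancel in $d_i(z,Y)$. Each $U\ni i$ contributes $2^{|U|}$ copies of $f_U$, with coefficients $\pm2^{1-|U|}$. All these terms are orthogonal, because any two have different sets of independent arguments. Hence
\[
\sum_i\ip{v_i}{\nu_i}=\sum_U|U|\,2^{2-|U|}\,\E f_U^2\le2\operatorname{Var}f_k\le1/2.\qquad\blacksquare
\]

For the next two lemmas, draw $s$ from $\theta$ using independent randomness, and follow \textbf{Step 3} for this $s$. In a given round, for a family of functions $\phi=(\phi_i)$ on the state spaces, write
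\[
P_n\phi=\sum_i\frac{\lambda_i}n\sum_{l\le n}\phi_i(x_{il}),\qquad P\phi=\sum_i\lambda_i\ip{\phi_i}{\pi^i}.
\]
Both functionals have total mass at most $N$.

\begin{lemma}\label{lem:gap}
In each round $j$, conditionally on $i_1,\dots,i_{j-1}$,
\[
\E(P_n-P)g^*\le C\Big(\varepsilon_n\log n+\sum_i\lambda_i\Delta_i\Big).
\]
\end{lemma}
\emph{Proof:} See Appendix~\ref{app:gap}. $\blacksquare$

Lemma~\ref{lem:var} gives no control of the actions that $\nu$ does not play. For this reason, the proof approximates $g^*$ by a maximum of \emph{lower} confidence bounds, whose accuracy depends only on the variance of a maximizing action. With $m$ probes, the total squared error is of order $\beta/m+N\beta^2/m^2$. This is of order one at $m=\beta\sqrt N$. Describing the actions in that many probes takes about $N^{3/2}\beta^2$ bits, which matches the tables of Sec.~\ref{sec:example}.

After the last round, let $\hat\nu_i=\frac1n\sum_u\mathbf 1_{z_{iu}}$. Let $\bar\nu_i$ be the law of $(s_{iu}(x),x)$, where $u$ is uniform on $[n]$ and $x\sim\pi^i$.

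\begin{lemma}\label{lem:fresh}
$\E\max_{0\le k\le K+1}\big[f_k(\hat\nu)-f_k(\bar\nu)\big]\le C\varepsilon_n+\Delta$.
\end{lemma}
\emph{Proof:} See Appendix~\ref{app:fresh}. $\blacksquare$

\section{Concluding Remarks}\label{sec:concl}
For users whose states are independent in the limit, and under the Lipschitz assumption, we determined the optimal error of distributed stochastic optimization up to logarithmic factors. The metric entropy in \cite{bv} can be replaced by $N\min\{S,\sqrt N b^2\}$, and the delay costs only an additive $D/t$. Neither term can be reduced in the worst case over product measures.

Two limitations remain. First, \textbf{Algorithm 1} solves nonconvex problems exactly, so the results count slots and not computation. Second, although the dependence on $J_t$ is optimal, \eqref{eq:drift} allows $J_t$ to exceed the quantity $\frac1t\sum_{\tau<t}\norm{\pi_\tau-\pi}_1$ of \cite{bv} by a factor of up to $2N$. We have not shown that this smaller quantity can replace $J_t$ while the term $\sqrt{\Lambda/t}$ is retained.

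\appendices
\section{A Maximal Inequality}
\begin{lemma}\label{lem:max}
Reveal a fixed set of sample points, and then reveal other sample points $x_1,x_2,\dots$ in a fixed order. If $x_u=\omega_i(\tau)$, write $\pi^{(u)}=\pi^i$ and $\delta_u=\delta_{\tau,i}$. For each $\chi$ in a finite set $\mathcal X$, let $\phi_{\chi,u}$ be a function determined by the points revealed before $x_u$. Suppose that $|\phi_{\chi,u}|\le\rho_u\le\rho$ for constants $\rho_u$ and $\rho$. Then, for $0<\eta\le1/(2\rho)$ and any random $\hat\chi\in\mathcal X$,
\[
\E\sum_u\big[\phi_{\hat\chi,u}(x_u)-\ip{\phi_{\hat\chi,u}}{\pi^{(u)}}\big]
\le\eta\,\E\sum_u\phi_{\hat\chi,u}(x_u)^2+\frac{\log|\mathcal X|}\eta+\sum_u\rho_u\delta_u .
\]
\end{lemma}
\emph{Proof:} Fix $\chi$ and let $y_u=\eta\phi_{\chi,u}(x_u)$. We have $e^{y-y^2}\le1+y$ for $|y|\le1/2$. Therefore $Z_\chi=\sum_u(y_u-y_u^2-\E[y_u\mid\text{past}])$ satisfies $\E e^{Z_\chi}\le1$. Jensen's inequality gives $\E\max_\chi Z_\chi\le\log|\mathcal X|$.

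For every $\chi$, the conditional mean of $\phi_{\chi,u}(x_u)$ differs from $\ip{\phi_{\chi,u}}{\pi^{(u)}}$ by at most $\rho_u$ times the $\mathcal L_1$ distance between $\pi^{(u)}$ and the conditional law of $x_u$. Since the slots are independent, this distance has mean at most $\delta_u$. $\blacksquare$

We apply the lemma after conditioning on auxiliary randomness that is independent of the sample.

\section{Proof of Theorem \ref{thm:lower}}\label{app:lower}
We first check that $Mq\ge\Lambda/C$. If $m=\lfloor S/(2h^2)\rfloor$, then $q\ge S/4$. If $h=\lfloor\sqrt{S/2}\rfloor$, then $q\ge S/8$. In the remaining case, $q\ge\sqrt M b^2$. Finally, $M\ge N/3$.

For tables $\varsigma=(\varsigma_i)$, the \emph{honest} strategy plays $u=\varsigma_i(y,j,\cdot)$ and $u'(j')=\mathsf E(\varsigma_i(y',j',\cdot))(l')$ for $j'\in[h]$. No pair ever fails under this strategy. Let $W(\varsigma)$ be its mean reward $\E(1-p_0)$.

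\emph{Every pure strategy is dominated by an honest one.} Fix a pure strategy. For each $(i,y,j)$, the $j$th symbols of the auditor's actions in the states $(y,l')$, $l'\in[\ell]$, form a word of length $\ell$. Let $\varsigma_i(y,j,\cdot)$ be the message of a nearest codeword. Every other codeword is at distance at least $\ell/8$ from this word.

Condition on the reporters' states, and suppose that $d$ reporters play a row other than the one prescribed by $\varsigma$. The auditors' states are independent, and each of these $d$ pairs fails with probability at least $1/(8m)\ge1/(16\sqrt M)$. Each deviation changes the argument of $\varphi$ by at most $2$. Since $\varphi\ge15/32$, it multiplies $\varphi$ by at most $1+1/(30\sqrt M)$. The conditional reward is thus at most the honest reward times
\[
\Big(1+\frac1{30\sqrt M}\Big)^d\Big(1-\frac1{16\sqrt M}\Big)^d\le1 .
\]
So the strategy earns at most $W(\varsigma)$. Note that $\varsigma$ depends only on the auditors' rules.

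\emph{Wrong tables are costly.} We have $W(\varsigma)=\E\varphi(\sum_iX_i)$, where the $X_i$ are independent signs. The mean of $X_i$ is $\eta(1-2\,\mathrm{dist}(\varsigma_i,\sigma_i))$, where $\mathrm{dist}$ is the fraction of entries that differ.

For any means in $[-\eta,\eta]$, the derivative of this expectation in the $i$th mean is $\frac12\E[\varphi(\Sigma+1)-\varphi(\Sigma-1)]$, where $\Sigma=\sum_{i'\ne i}X_{i'}$. Here $|\E\Sigma|\le\sqrt M/2$ and $\operatorname{Var}\Sigma\le M$. By Chebyshev's inequality, $|\Sigma|+1\le4\sqrt M$ with probability at least $3/4$. As $\varphi$ is nondecreasing, the derivative is at least $3/(512\sqrt M)\ge1/(200\sqrt M)$. Hence
\begin{equation}\label{eq:regret}
W(\sigma)-W(\varsigma)\ge\frac{\eta\sqrt M}{100}\,\mathrm{dist}(\varsigma,\sigma),
\end{equation}
and in particular $\popt=1-W(\sigma)$.

\emph{The term $\sqrt{\Lambda/t}$.} Let $\sigma$ be uniform, and take $\eta=\min\{1/(2\sqrt M),\sqrt{q/(6t)}\}$. Given the seed and all earlier states, the algorithm plays a pure strategy in slot $\tau<t$. Let $\varsigma(\tau)$ be its tables.

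Flipping one entry of $\sigma$ changes the law of the earlier states by a relative entropy of at most $\frac tq\eta\log\frac{1+\eta}{1-\eta}\le3t\eta^2/q\le1/2$. By Pinsker's inequality, the total variation distance is at most $1/2$. Each entry of $\varsigma(\tau)$ is therefore wrong with probability at least $1/4$. Thus $\bar d=\frac1t\sum_{\tau<t}\mathrm{dist}(\varsigma(\tau),\sigma)$ has mean at least $1/4$, and \eqref{eq:regret} gives
\[
\E e(t)\ge\eta\sqrt M/400\ge\min\{1,\sqrt{\Lambda/t}\}/C .
\]
Since $\bar d\le1$, we also have $\Pr\{\bar d\ge1/8\}\ge1/7$. By Azuma's inequality, the average cost falls more than $\eta\sqrt M/1600$ below the average of its conditional means with probability at most $\exp(-\min\{t,\Lambda\}/C)$. This is at most $1/7-1/8$ if $C_0$ is large. Then $e(t)\ge\eta\sqrt M/1600$ with probability at least $1/8$. Each of the two conclusions holds on average over $\sigma$, and hence for some $\sigma$.

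\emph{The term $D/t$.} Take $\eta=1/(2\sqrt M)$. For $\tau<D$, the auditors have seen nothing that depends on $\sigma$, so $\E\,\mathrm{dist}(\varsigma(\tau),\sigma)=1/2$. Each such slot has mean excess cost at least $1/400$. All other slots have nonnegative mean excess cost. Hence $\E e(t)\ge\min\{1,D/t\}/400$ for some $\sigma$.

\emph{The term $J$.} Take $p_0=\omega_1\in\{0,1\}$ and let the other states be constant. Let $\Pr\{\omega_1(\tau)=1\}$ be $J/2$ for $\tau<t$ and zero afterwards. Then $\popt=0$, $J_t=J$ and $\E e(t)=J/2$.

Choosing the example that corresponds to the largest of the three terms proves the theorem. $\blacksquare$

\section{Proof of Lemma \ref{lem:gap}}\label{app:gap}
Under the conditioning, the $\lambda_i$ are constants. The derivative of $\mathcal L(\nu)$ in $q_{il}(a)$ equals $-(\lambda_i/n)g_i(a,x_{il})$ plus a term that does not depend on $a$. When $\lambda_i>0$, optimality therefore forces $q_{il}$ to be supported on maximizers of $g_i(\cdot,x_{il})$.

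Let $v_i^*(x)$ be the least value of $v_i(a,x)$ among the maximizers $a$ of $g_i(\cdot,x)$. By Jensen's inequality, \eqref{eq:nu} and Lemma~\ref{lem:var},
\begin{equation}\label{eq:onpolicy}
P_n(g^*)^2\le P_nv^*\le1/2 .
\end{equation}

\emph{Approximation by probes.} Given $\nu$ and $w$, draw independent probes $Y_{(1)},Y_{(2)},\dots$. To draw a pair from $\nu_i$, first select a sample position with the weights in \eqref{eq:nu}, and then draw its action. These weights are constants, so the selected positions are independent of the sample.

Let $m_p=2^p\lceil\beta\sqrt N\rceil$ and $\kappa_p=\beta/m_p$ for $p=0,\dots,\bar p$, where $\bar p$ is the first index with $m_{\bar p}\ge n/(\beta\sqrt N)$. Then
\begin{equation}\label{eq:scales}
\bar p\le\log_2n,\qquad m_{\bar p}\le\frac{2n}{\beta\sqrt N},\qquad
\frac1{2\sqrt N}\le\kappa_0\le\frac1{\sqrt N},\qquad \frac1n\le\kappa_{\bar p}\le\frac{\varepsilon_n^2}N .
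\end{equation}
Fix $p$ and write $\kappa=\kappa_p$. Let $\hat g_i(z)$ and $\hat v_i(z)$ be the averages of $d_i(z,\cdot)$ and $d_i(z,\cdot)^2$ over the first $m_p$ probes. Define
\[
\underline g_i^{\,p}(x)=\max_a\Big[\hat g_i(a,x)-2\sqrt{\hat v_i(a,x)\kappa}-5\kappa\Big],
\]
so that $|\underline g_i^{\,p}|\le8$.

Fix $\nu$, $w$, $i$ and $x$. Bernstein's inequality and a union bound show that, except with probability $4\cdot2^be^{-\beta}\le4n^{-4}$, every action satisfies
\[
|\hat g_i-g_i|\le\sqrt{2v_i\kappa}+2\kappa,\qquad |\hat v_i-v_i|\le\sqrt{2v_i\kappa}+\kappa .
\]
The second inequality gives $\sqrt{\hat v_i}\le\sqrt{v_i}+\sqrt\kappa$ and $\sqrt{v_i}\le\sqrt{\hat v_i}+2\sqrt\kappa$. The first then gives $|\hat g_i-g_i|\le2\sqrt{\hat v_i\kappa}+5\kappa$. Consequently,
\begin{equation}\label{eq:lcb}
0\le g_i^*(x)-\underline g_i^{\,p}(x)\le4\sqrt{v_i^*(x)\kappa_p}+14\kappa_p\le18\sqrt{\kappa_p}.
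\end{equation}
The failure probability was computed with the sample held fixed. The bound therefore applies at the pool points as well as at $x\sim\pi^i$. All the functions are bounded by constants, so the failures of \eqref{eq:lcb} contribute at most $CNn^{-4}\le Cn^{-3}$ to each expectation under $P_n$ or $P$ below.

From \eqref{eq:onpolicy}, \eqref{eq:scales} and \eqref{eq:lcb},
\begin{equation}\label{eq:l2}
\E P_n(g^*-\underline g^{\,p})^2\le C(\kappa_p+N\kappa_p^2)\le C\sqrt N\kappa_p .
\end{equation}
At $p=\bar p$, the middle expression is at most $C\varepsilon_n^2/N$. We use the Cauchy--Schwarz inequality under $P_n$, and the first inequality of \eqref{eq:lcb} under $P$, to obtain
\begin{equation}\label{eq:residual}
\E(P_n-P)(g^*-\underline g^{\,\bar p})\le C\varepsilon_n .
\end{equation}

\emph{Chaining.} Let $\phi^0=\underline g^{\,0}$ and $\rho_0=8$. For $p\ge1$, let $\rho_p=18\sqrt{\kappa_{p-1}}$, and let $\phi^p$ be $\underline g^{\,p}-\underline g^{\,p-1}$ clipped to $[-\rho_p,\rho_p]$. Clipping has no effect where \eqref{eq:lcb} holds at both scales. Therefore
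\begin{equation}\label{eq:chain}
\E(P_n-P)\underline g^{\,\bar p}\le\sum_{p=0}^{\bar p}\big[\E(P_n-P)\phi^p+Cn^{-3}\big].
\end{equation}
By \eqref{eq:l2}, we have $\E P_n(\phi^p)^2\le C\sqrt N\kappa_p$. For $p=0$, this also uses \eqref{eq:onpolicy} and $\sqrt N\kappa_0\ge1/2$.

Fix $p$. Condition on the positions selected by the first $m_p$ probes, and reveal the states in those positions. The whole family $(\phi_i^p)_{i\le N}$ is then determined by the indices and actions of these probes, for which there are at most $e^{2N\beta m_p}$ choices. Apply Lemma~\ref{lem:max} to the functions $\lambda_i\phi_i^p$ at the unselected pool points, using $\lambda_i^2\le\lambda_i$. There are at most $2Nm_p$ selected points, and each contributes at most $2\rho_p/n$. With $B_p=N\beta m_p/n$, we get, for $0<\eta\le1/(2\rho_p)$,
\[
\E(P_n-P)\phi^p\le C\eta\sqrt N\kappa_p+\frac{2B_p}\eta+4\rho_pB_p+\rho_p\sum_i\lambda_i\Delta_i .
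\]
Note that $\sqrt N\kappa_pB_p=\varepsilon_n^2$. Taking $\eta=\min\{1/(2\rho_p),B_p/\varepsilon_n\}$ bounds the first three terms by $C(\varepsilon_n+\rho_pB_p)$. We have $\rho_0B_0\le16\varepsilon_n^2$. For $p\ge1$, \eqref{eq:scales} gives
\[
\rho_pB_p=18\sqrt2\,N\beta\sqrt{\beta m_p}/n\le36\,\varepsilon_n .
\]
Finally, $\sum_p\rho_p\le C$. Summing over $p$ in \eqref{eq:chain} and adding \eqref{eq:residual} proves the lemma. $\blacksquare$

\section{Proof of Lemma \ref{lem:fresh}}\label{app:fresh}
Let $\hat k$ attain the maximum. For $\mu\in(0,1)$, let $\nu_i^\mu=\mu\hat\nu_i+(1-\mu)\bar\nu_i$, and let $Y$ be a probe for $\nu^\mu$ and $w=\mathbf 1_{\hat k}$. By multilinearity,
\[
\frac{d}{d\mu}f_{\hat k}(\nu^\mu)=\E_Y\sum_i\ip{d_i(\cdot,Y)}{\hat\nu_i-\bar\nu_i}.
\]
Generate each pair of user $i$ in the probe as follows. Draw $u$ uniformly from $[n]$. With probability $\mu$, take $z_{iu}$. Otherwise, take $(s_{iu}(x),x)$ for an independent $x\sim\pi^i$.

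Condition on these auxiliary draws, on the list of \textbf{Step 2}, and on the randomness used to draw $s$. Reveal the pool and the at most $2N$ fresh points selected by the probe. Then reveal the other fresh points in the order in which the algorithm uses them. Each rule $s_{iu}$ is determined before an unselected point $x_{i,n+u}$ is revealed.

The states in the probe are now known, and there are at most $e^{2N\beta}$ choices $Y_\chi$ for the probe. Apply Lemma~\ref{lem:max} to the functions $x\mapsto d_i((s_{iu}(x),x),Y_\chi)$. Since $\hat\nu_i\le\nu_i^\mu/\mu$, Lemma~\ref{lem:var} gives $\sum_i\ip{v_i}{\hat\nu_i}\le1/(2\mu)$. Thus, for $0<\eta\le1/2$,
\[
\E\frac{d}{d\mu}f_{\hat k}(\nu^\mu)\le\frac\eta{2\mu}+\frac{2N\beta}{\eta n}+\frac{4N}n+\Delta ,
\]
where $4N/n$ accounts for the selected points. Take $\eta=\frac12\sqrt{\mu N\beta/n}$ and integrate over $\mu$. The result is at most $C\sqrt{N\beta/n}+\Delta\le C\varepsilon_n+\Delta$. $\blacksquare$

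\section{Proof of Theorem \ref{thm:learn}}\label{app:learn}
Couple each state vector of the pool with a draw from $\pi$, one coordinate at a time, using a maximal coupling of the conditional laws. The $i$th coordinates in slot $\tau$ differ with probability at most $\delta_{\tau,i}/2$. Let $\hat\pi'$ be the product of the empirical marginals of the resulting i.i.d.\ sample. Then $\E\norm{\hat\pi-\hat\pi'}_1\le\Delta$.

Suppose first that $S\le\sqrt N b^2$. We argue as in \cite{guo}. Each marginal of $\hat\pi'$ has expected $\chi^2$-divergence, and hence expected relative entropy, at most $S/n$ from $\pi^i$. Additivity and Pinsker's inequality give $\E\norm{\hat\pi'-\pi}_1\le\sqrt{2NS/n}$. The theorem follows from $\Psi(r_\pi(\theta))-\popt\le2(c+2)\norm{\hat\pi-\pi}_1$.

Now let $S>\sqrt N b^2$, so that $\varepsilon_n\le C\sqrt{\Lambda/n}\,\log((K+2)n)$. We may assume $\varepsilon_n\le1$, since $\Psi\le c+2$.

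Let $\theta^*$ be optimal for $\pi$. Each $r_{k,\hat\pi'}(\theta^*)$ has mean $r_{k,\pi}(\theta^*)$. It changes by at most $1/n$ when one of the $nN$ independent points changes. McDiarmid's inequality, a union bound over $k$, and the choice of $\theta$ give
\begin{equation}\label{eq:step1}
\E\Psi(r_{\hat\pi}(\theta))\le\popt+(c+2)\Big(C\sqrt{N\log(K+2)/n}+\Delta\Big).
\end{equation}

Draw $s$ from $\theta$, and let $\mathcal L_j$ be the minimum of $\mathcal L$ after $j$ rounds. Playing $s$ on the pool shows that $\mathcal L_0\le\log(K+2)/\zeta$.

Consider round $j$, with $i=i_j$. Keep all the $q_{i'l}$ unchanged, add the new pair $z_{iu}$, and reduce $\lambda_i$ by $1/n$. Each $f_k(\nu)$ is linear in $\nu_i$ and changes by at most $1/n$. Each $q_{il}$ is supported on maximizers of $g_i(\cdot,x_{il})$, as shown in Appendix~\ref{app:gap}. Hence the $w$-average of these changes is $\frac1n[g_i^*(x_{i,n+u})-\frac1n\sum_lg_i^*(x_{il})]$. Hoeffding's lemma then bounds the drift:
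\[
\mathcal L_j-\mathcal L_{j-1}\le\frac1n\Big[\frac1n\sum_{l\le n}g_i^*(x_{il})-g_i^*(x_{i,n+u})\Big]+\frac\zeta{2n^2}.
\]
The function $g_i^*$ is determined before $x_{i,n+u}$ is used, and each fresh point is used once. Replacing $g_i^*(x_{i,n+u})$ by $\ip{g_i^*}{\pi^i}$ therefore changes the expected sum of these bounds by at most $\Delta$.

Given the sample, $s$ and $i_1,\dots,i_{j-1}$, the next user is $i$ with probability $n\lambda_i/(nN-j+1)$. Hence
\[
\E\mathcal L_{nN}\le\frac{\log(K+2)}\zeta+\frac{\zeta N}{2n}+\Delta+\sum_{j=1}^{nN}\frac{\E(P_n-P)g^*}{nN-j+1},
\]
where the $j$th summand refers to round $j$. Each user appears $n$ times in the list, so $\sum_j\E\lambda_i/(nN-j+1)=1$ for each $i$. Lemma~\ref{lem:gap} and $N\le n$ now give
\[
\E\mathcal L_{nN}\le C(\varepsilon_n\log^2n+\Delta).
\]

Let $F(s)=\max_{0\le k\le K+1}[\bar f_k-f_k(\bar\nu)]$. This is nonnegative because of the index $K+1$. Since $\mathcal L_{nN}\ge\max_k[\bar f_k-f_k(\hat\nu)]$, Lemma~\ref{lem:fresh} gives
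\[
\E\sum_s\theta(s)F(s)\le C(\varepsilon_n\log^2n+\Delta).
\]
By \textbf{Step 4}, $r_{k,\pi}(\hat\theta)\le r_{k,\hat\pi}(\theta)+\sum_s\theta(s)F(s)$ for every $k\le K$. The theorem follows from \eqref{eq:step1}, since $\Psi$ is nondecreasing and $(c+2)$-Lipschitz. $\blacksquare$

\section{Proof of Theorem \ref{thm:online}}\label{app:online}
Let $\bar\delta_T=\frac1T\sum_{\tau\in\mathcal B_T}\sum_i\delta_{\tau,i}$. Consider a block with $T\ge8R$, so that $n\ge T/(8R)$.

At least half of the $R$ groups have $\Delta\le16\bar\delta_T$. The excess $\Psi(r_\pi(\hat\theta))-\popt$ is nonnegative. By Markov's inequality, each of these groups meets twice the bound of Theorem~\ref{thm:learn} with probability at least $1/2$. The groups are independent, so they all fail with probability at most $2^{-R/2}\le\gamma/T$.

The second half of the block is independent of the $R$ outputs. By Hoeffding's inequality and \eqref{eq:drift}, every output satisfies $\norm{r_{\tilde\pi}(\hat\theta)-r_\pi(\hat\theta)}_\infty\le\sqrt{2R/T}+2\bar\delta_T$, except with probability $2R(K+1)e^{-2R}\le\gamma/T$. By \eqref{eq:penalty}, with probability at least $1-2\gamma/T$,
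\begin{equation}\label{eq:block}
\max_{0\le k\le K}\big(r_{k,\pi}(\theta_T)-c_k\big)\le C(c+1)\Big[\sqrt{\Lambda R/T}\,\log^3\big((K+2)T\big)+\bar\delta_T\Big].
\end{equation}
For $T<8R$, this inequality holds trivially. Since $8R\ge16$, it holds for all blocks with probability at least $1-\gamma/4$.

The distribution $\theta_T$ is used in at most $2T$ slots, all of which come more than $D$ slots after $\mathcal B_T$. In such a slot, given the earlier states and the random choices made before the draw from $\theta_T$, the mean of $p_k(\tau)$ is at most $r_{k,\pi}(\theta_T)+\sum_i\delta_{\tau,i}$.

Let $L=\log((K+2)t/\gamma)$. The blocks used before slot $t$ satisfy $R\le CL$, $\sum_T\sqrt T\le C\sqrt t$ and $\sum_TT\bar\delta_T\le tJ_t$. The first $D+2$ slots contribute at most $3D/t$. By Azuma's inequality, with probability at least $1-\gamma/2$, each of the $K+1$ time averages exceeds the average of its conditional means by at most $\sqrt{L/t}$. Summing \eqref{eq:block} gives the stated bound.

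Finally, the probabilities $2\gamma/T$ are summable over the blocks. By the Borel--Cantelli lemma, \eqref{eq:block} almost surely holds for all but finitely many blocks. Its right side tends to zero by \textbf{Assumption 1} and \eqref{eq:drift}. The strong law for bounded martingale differences then gives $e(t)\to0$ almost surely. $\blacksquare$

\end{document}
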